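# Optimal Action Dependence in Locally Private Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the regret of self-play can be in two-player zero-sum episodic Markov Games under $\epsilon$-local differential privacy (LDP). For $K$ episodes and action sets of sizes $A\le B$, Qiao and Wang (2024) proved an upper bound of order $AB\sqrt K/\epsilon$ and a lower bound of order $\sqrt{(A+B)K}/\epsilon$. We show that neither is tight. With $S$ states, horizon $H$ and large $K$, every LDP algorithm has regret $\Omega(H^2S\sqrt{ABK}/\epsilon)$. For fixed $S\ge4$ and $H\ge3$, and all $2\le A\le B$, $\epsilon\le1$ and $K$, the minimax regret is

$$\widetilde\Theta\Big(\min\big\{K,\ (B/\epsilon^2)^{1/3}K^{2/3},\ \sqrt{ABK}/\epsilon\big\}\Big).$$

The matching algorithms use Laplace-perturbed transition indicators and correlate the two players' actions. We also prove that independent policies are polynomially worse when given the same reports.

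## 1 Introduction

In locally private self-play, a central agent sends a policy to a pair of users. The users run it and return a randomized report of their trajectory. The agent is charged the duality gap of every policy it sends. Qiao and Wang (2024) introduced this problem and gave the algorithm DP-Nash-VI. They left the optimal dependence on the size of the game open.

The largest gap concerns the actions. With $n$ actions per player, their upper and lower bounds scale as $n^2$ and $\sqrt n$. There are reasons to expect $\sqrt n$. It is the non-private rate in matrix games (Zhang, 2026), and LDP does not change the dependence on actions in contextual bandits (Richard, 2026).

**Question 1.1.** Can locally private self-play have regret of order $\sqrt{(A+B)K}/\epsilon$? If not, what is the right dependence on $A$ and $B$?

| Result | Privacy term in the regret ($\epsilon\le1$, large $K$) |
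|---|---|
| DP-Nash-VI (Qiao and Wang, 2024) | $\widetilde O(H^3S^2AB\sqrt K/\epsilon)$ |
| **LDP-Sweep (Theorem 4.2)** | $2^{O(H)}\,\widetilde O(S^2\sqrt{ABK}/\epsilon)$ |
| Lower bound (Qiao and Wang, 2024) | $\widetilde\Omega(H\sqrt{S(A+B)K}/\epsilon)$ |
| Single-agent lower bound (Richard, 2026) | $\Omega(HS\sqrt{(A+B)K}/\epsilon)$ |
| Single-agent lower bound (Yang, 2026) | $\Omega(H^2S\sqrt K/\epsilon)$ |
| **Lower bound (Theorem 4.1)** | $\Omega(H^2S\sqrt{ABK}/\epsilon)$ |

*Table 1: Our results (in bold) and earlier bounds.*

**Our contributions.**

- We answer Question 1.1 negatively. The product $AB$ appears in the regret of every LDP algorithm, even if its privacy mechanism is chosen adaptively (Theorem 4.1).
- We show that this lower bound is tight in $A,B,K,\epsilon$ up to logarithmic factors, including in an intermediate $K^{2/3}$ regime (Theorem 4.2). So the factor $AB$ of DP-Nash-VI can be improved to $\sqrt{AB}$ and no further. Our upper bounds are exponential in $H$, and we do not settle the dependence on $S$ and $H$.
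- We show that correlation between the players has statistical value. With Laplace reports and $A=B=n$, independent policies have regret $\Omega(n^{3/2}\sqrt K/\epsilon)$, while correlated policies achieve $\widetilde O(n\sqrt K/\epsilon)$ (Theorem 4.4).

### 1.1 Related work

Regret under LDP was first studied for MDPs by Garcelon et al. (2021). Richard (2026) showed that hiding a random context costs a factor $S$. Yang (2026) obtained the factor $H^2S$ for time-homogeneous MDPs with two actions, $S\gtrsim H^4$ and a fixed mechanism. Our factor $H^2S$ comes from the same context effect and the waiting state of Domingues et al. (2021). The new part of Theorem 4.1 is the dependence on the actions.

Without privacy, Liu et al. (2021) obtained regret $\widetilde O(\sqrt{H^3SABK})$ by optimistic Nash value iteration. For matrix games, Hait et al. (2026) controlled the gap of every played strategy using a log-barrier, and Zhang (2026) obtained the optimal gap $\widetilde O(\sqrt{n/k})$ in round $k$.

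Our algorithm borrows several techniques. Playing the average of auxiliary learners is due to Cai et al. (2025). The adaptive averaging weights and the ratio penalty follow Zhang (2026). Action-dependent learning rates follow Bubeck et al. (2017). Our rounding step is the walk of Lovett and Meka (2015). The telescoping choice of weights is modeled on the John ellipsoid algorithm of Cohen et al. (2019).

## 2 Problem Setup

### 2.1 Markov Games and Regret

A game has $S$ states, horizon $H$ and a fixed initial state $s_1$. The max-player and the min-player have action sets $\mathcal A$ and $\mathcal B$. By symmetry we assume that their sizes satisfy $A\le B$. The rewards $r_h(s,a,b)\in[0,1]$ are known, and the transitions $P_h(\cdot|s,a,b)$ are unknown.

We write $V^\star_h,Q^\star_h$ for the Nash values. We write $V_h^{\dagger,\nu}$ and $V_h^{\mu,\dagger}$ for the values of $\nu$ and $\mu$ against a best response. In episode $k$ the agent chooses a Markov policy $\pi^k_h(\cdot,\cdot|s)\in\Delta(\mathcal A\times\mathcal B)$, with marginals $\mu^k,\nu^k$. The policy may be correlated, as in DP-Nash-VI. The regret is

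$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^{\dagger,\nu^k}(s_1)-V_1^{\mu^k,\dagger}(s_1)\big].$$

### 2.2 Local Differential Privacy in Multi-agent RL

The users run $\pi^k$ with their own randomness, obtain a trajectory $X$, and report $\mathcal M_k(X)$. The mechanism is $\epsilon$-LDP if

$$\mathbb P[\mathcal M_k(X)\in E]\le e^\epsilon\,\mathbb P[\mathcal M_k(X')\in E]\qquad\text{for all }X,X',E.$$

Both $\pi^k$ and $\mathcal M_k$ may depend on earlier reports and on the agent's random seed. Throughout, $0<\epsilon\le1$. Let $\mathcal R^\star$ be the minimax expected regret over all such algorithms.

**Definition 2.1 (Laplace Privatizer).** For every $(h,s,a,b,s')$, with independent noises, the users report

$$R_h(s,a,b,s')=\mathbf 1(s_h,a_h,b_h,s_{h+1}=s,a,b,s')+\mathrm{Lap}(2H/\epsilon).$$

This is the transition part of the Local Privatizer of Qiao and Wang (2024). It is $\epsilon$-LDP because two indicator arrays differ by at most $2H$ in $\ell_1$.

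## 3 Algorithm

We first describe the problem solved at one state, and then combine the states. Let $\beta$ be the failure probability and $\iota=C\log(2HSABK/\beta)$, where $C$ is a large universal constant. For an accuracy $\alpha\in[1/(2K),2]$, put $\eta=\alpha\iota^{-3}$ and $\kappa=\alpha\iota^{-6}$.

### 3.1 The local problem

**Assumption 3.1 (Local oracle).** There are unknown $A\times B$ matrices $0\le\underline Q\le Q^\star\le\overline Q\le1$, an unknown constant $\theta$ with $|\theta-1|\le\kappa$, and a known $\sigma\ge1$. A query $\pi\in\Delta(\mathcal A\times\mathcal B)$ returns matrices $\overline Y,\underline Y$. Given the past and $\pi$, both pairs $(Y,Q)=(\overline Y,\overline Q),(\underline Y,\underline Q)$ satisfy

$$\mathbb E Y_{ab}=\theta\pi_{ab}Q_{ab},\qquad \mathbb E\langle F,Y\rangle^2\le\sigma^2\sum_{a,b}F_{ab}^2\quad\text{for every matrix }F.$$

Let $v^\star$ be the value of $Q^\star$. A strategy $y\in\Delta(\mathcal B)$ is *$\alpha$-safe* if $\max_a(\overline Qy)_a\le v^\star+2\alpha$. A strategy $x\in\Delta(\mathcal A)$ is $\alpha$-safe if $\min_b(x^\top\underline Q)_b\ge v^\star-2\alpha$. A joint distribution $\pi$ is $\alpha$-safe if both its marginals are. Its *width* is $\langle\pi,\overline Q-\underline Q\rangle$.

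The *slacks* of a tuple $(x,y,\underline v,\overline v)$ are

$$\tau_a=\overline v-(\overline Qy)_a,\qquad \tau_b=(x^\top\underline Q)_b-\underline v.$$

If all slacks are nonnegative, then $\underline v\le v^\star\le\overline v$. We index both players' actions by $i\in\mathcal A\sqcup\mathcal B$ and write $z=(x,y)$.

**Definition 3.2 (Certificate).** An $\alpha$-certificate consists of a tuple with $\overline v-\underline v\le\alpha$ and a list $\mathcal Y$ of at most $\iota B/A$ $\alpha$-safe strategies in $\Delta(\mathcal B)$, called *probes*. Its slacks must satisfy $\tau_i\ge\alpha\iota^{-4}\omega_i$, where

$$\omega_a=1+\frac1{Ax_a},\qquad \omega_b=1+\frac1{By_b}+\frac1{Ac_b},\qquad c_b=\max_{y'\in\mathcal Y}y'_b.$$

Thus an action that can be played only rarely must have a large slack, and its payoff need not be estimated accurately.

**Rotation coupling.** To *sample* $(x,y)$, cut a circle of length one into arcs of lengths $x_a$. Cut a second copy into arcs of lengths $y_b$ and rotate it uniformly at random. Query the distribution $\pi$ in which $\pi_{ab}$ is the overlap of arcs $a$ and $b$.

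The marginals of $\pi$ are always $x$ and $y$. Also $\mathbb E\pi_{ab}=x_ay_b$ and $\mathbb P(\pi_{ab}>0)\le x_a+y_b$. By Cauchy–Schwarz, $\mathbb E\pi_{ab}^2\ge x_a^2y_b^2/(x_a+y_b)$. For entries with $x_ay_b>0$, define $\widetilde Y_{ab}=\pi_{ab}Y_{ab}/\mathbb E\pi_{ab}^2$. Then

$$\mathbb E\widetilde Y_{ab}=\theta Q_{ab},\qquad \mathbb E\langle F,\widetilde Y\rangle^2\le\sigma^2\sum_{a,b}F_{ab}^2\Big(\frac1{x_ay_b^2}+\frac1{x_a^2y_b}\Big).\tag{1}$$

We write $\widetilde Y^+$ and $\widetilde Y^-$ for the versions built from $\overline Y$ and $\underline Y$.

### 3.2 Refining a certificate

The first subroutine improves a tuple while making only safe queries.

**Algorithm 1: Advance.** The input is an $\alpha$-certificate and weights $w_i\ge0$ with $\sum_iw_i\le\alpha\iota^{-2}$. Set $\gamma_i=\kappa\omega_i$, $N=\iota^2\sigma^2AB/\kappa^2$, $G_0=0$, $Z_0=z$ and $\Lambda_0=1$. For $t=0,1,\dots$:

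1. For each $\mathcal I\in\{\mathcal A,\mathcal B\}$, compute
$$\Psi_t^{\mathcal I}=\min_{\rho\in\mathbb R}\Big\{\rho+\sum_{i\in\mathcal I}\gamma_iz_ie^{(G_{t,i}-\rho)/\gamma_i}\Big\}.$$
At the minimizer, $u_{t,i}=z_ie^{(G_{t,i}-\rho)/\gamma_i}$ is a distribution on $\mathcal I$. Write $u_t=(p_t,q_t)$ and $\Psi_t=\Psi_t^{\mathcal A}+\Psi_t^{\mathcal B}$. Define the current tuple by
$$(x_t,y_t)=Z_t/\Lambda_t,\qquad \overline v_t=(\overline v+\Psi_t^{\mathcal A})/\Lambda_t,\qquad \underline v_t=(\underline v-\Psi_t^{\mathcal B})/\Lambda_t.$$
2. If $\Psi_t>\alpha$ or $t\ge8N\alpha/\kappa$, *fail* and return the distribution $\Lambda_{t-1}^{-1}\big(x\otimes y+\sum_{l<t-1}\lambda_l\,p_l\otimes q_l\big)$. Otherwise, if $\Lambda_t\ge8$, *succeed* and return the current tuple.
3. Sample $(x_t,y_t)$ and set $\widehat g_a=(\widetilde Y^+q_t)_a$.
4. Assign to each $b$ one probe attaining $c_b$. Draw a uniform probe $y'$ and sample $(x_t,y')$. Set $\widehat g_b=-|\mathcal Y|(p_t^\top\widetilde Y^-)_b$ if the drawn probe is assigned to $b$, and $\widehat g_b=0$ otherwise.
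5. Let $D_t=\sum_i\omega_iu_{t,i}^2/Z_{t,i}$ and $\lambda_t=1/(ND_t)$. Let $\xi_{t,i}$ be $\lambda_t\widehat g_i/\gamma_i$ clipped to $[-1,1]$. Set $Z_{t+1}=Z_t+\lambda_tu_t$, $\Lambda_{t+1}=\Lambda_t+\lambda_t$ and
$$G_{t+1,i}=G_{t,i}+\gamma_i\xi_{t,i}+\frac{\lambda_tw_i}{Z_{t,i}}-\gamma_i\lambda_t\Big(24+\frac{u_{t,i}}{Z_{t,i}}\Big).$$

The second subroutine writes a strategy as an average of sparse safe strategies.

**Algorithm 2: Split.** The input is the pair $(x',y')$ from a successful Advance. Build a binary tree of depth $\lceil\log_2(B/A)\rceil$ with root $y'$. At an internal node $y''$ with support size $k$:

1. Sample $(x',y'')$ a total of $k\lceil\iota^6\sigma^2A/\eta^2\rceil$ times. Let $\widehat Q$ be the entrywise median-of-means estimate from $\widetilde Y^+$.
2. Let $\mathcal V\subseteq\mathbb R^k$ consist of the vectors $\chi$, indexed by the support, such that $\chi_b=0$ whenever $y''_b>1/A$ and
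$$\sum_b\chi_b=0,\qquad\sum_by''_b\chi_b=0,\qquad\sum_b\widehat Q_{ab}y''_b\chi_b=0\ \text{ for all }a.$$
3. Draw $\chi\in\mathcal V\cap[-1,1]^k$ by the random walk of Lemma B.2 with $r=3A$. The two children have coordinates $y''_b(1\pm\chi_b)$.

**Algorithm 3: Refine.** The input is an $\alpha$-certificate. Set $f^0_b=A/B$ and $J=\lceil\log_2(2B)\rceil$. For $j=1,\dots,J$:

1. Run Advance from the input certificate with $w_a=\eta/A$ and $w_b=\eta f_b^{j-1}/A$. Repeat until it succeeds, at most $\lceil8\iota\rceil$ times. If all attempts fail, stop and return the average of their distributions, called a *witness*.
2. Run Split on the successful output. Let $f_b^j$ be the fraction of leaves whose support contains $b$.

Finally, average the $J$ tuples and extend the interval $[\underline v,\overline v]$ by $\alpha/8$ at each end. Return this tuple, with the leaves of all $J$ trees as probes.

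### 3.3 Combining the states

Divide all rewards by $H$. Each pair $(h,s)$ stores a certificate of accuracy $\alpha_{h,s}$. Initially $\alpha_{h,s}=2$, both strategies are uniform, and $[\underline v,\overline v]=[-1/2,3/2]$. The initial probes are uniform on $\lceil B/A\rceil$ blocks of size at most $A$ that partition $\mathcal B$. Define

$$\overline V_h(s)=\min\{\overline v+2\alpha_{h,s},\ 1-(h-1)/H\},\qquad \underline V_h(s)=\max\{\underline v-2\alpha_{h,s},\ 0\},$$

and let both vanish at step $H+1$. The local matrices at $(h,s)$ are $\overline Q=r_h+P_h\overline V_{h+1}$, $\underline Q=r_h+P_h\underline V_{h+1}$ and $Q^\star=Q^\star_h(s,\cdot,\cdot)$.

**Algorithm 4: LDP-Sweep.** Repeat the following *sweep* until $K$ episodes have been played. Set $\zeta=\alpha_{1,s_1}/(3200^HS)$, and reset the policy at every $(h,s)$ to the product $x\otimes y$ of its certificate. For $h=1,\dots,H$, keeping the policy at earlier steps fixed:

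1. Estimate the probability $d_h(s)$ of each state by the median of means $\widehat d(s)$ of $\sum_{a,b,s'}R_h(s,a,b,s')$, using $\lceil\iota^{14}H^2SAB/(\epsilon\zeta)^2\rceil$ episodes.
2. Run Refine in parallel at all states with $\widehat d(s)\alpha_{h,s}\ge\zeta$, taking $\sigma=3H\sqrt S/(\epsilon\widehat d(s))$. A query is played at $(h,s)$ for one episode. Its answer is
$$\overline Y_{ab}=\widehat d(s)^{-1}\sum_{s'}R_h(s,a,b,s')\big(r_h(s,a,b)+\overline V_{h+1}(s')\big),$$
and $\underline Y$ is defined likewise with $\underline V_{h+1}$.
3. If any call returns a certificate, store the new certificates, halve their $\alpha_{h,s}$, and end the sweep. Otherwise, play the witnesses at their states for the rest of the sweep.

## 4 Main results

**Theorem 4.1 (Lower bound).** There is a universal $c>0$ such that, for all $S\ge4$, $H\ge3$, $2\le A\le B$ and $K\ge1$,

$$\mathcal R^\star\ge cH\min\Big\{K,\ \Big(\frac{H^2S^2B}{\epsilon^2}\Big)^{1/3}K^{2/3},\ \frac{HS\sqrt{ABK}}\epsilon\Big\}.$$

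The last term is the smallest once $K\ge H^2S^2A^3B/\epsilon^2$. In that range, the bound exceeds the privacy term in the lower bound of Qiao and Wang (2024) by a factor of order $H\sqrt{SA}$.

**Theorem 4.2 (Upper bound).** With the Laplace Privatizer and probability at least $1-\beta$, LDP-Sweep satisfies

$$\mathrm{Regret}(K)\le2^{O(H)}\iota^{12}S^2\sqrt{ABK}/\epsilon.$$

An explore-then-commit variant has regret at most $2^{O(H)}\iota^8(S^4B/\epsilon^2)^{1/3}K^{2/3}$ with the same probability.

Taking $\beta=1/K$ and using the trivial bound $HK$ gives the minimax rate.

**Corollary 4.3.** For fixed $S\ge4$ and $H\ge3$, and all $2\le A\le B$, $\epsilon\le1$ and $K$,

$$\mathcal R^\star=\widetilde\Theta\big(\min\{K,\ (B/\epsilon^2)^{1/3}K^{2/3},\ \sqrt{ABK}/\epsilon\}\big).$$

DP-Nash-VI uses correlated policies for computational reasons. With Laplace reports, they are also needed to reach the optimal rate.

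**Theorem 4.4 (Independent policies).** Let $S=3$, $H=2$, $A=B=n\ge2$ and $K\ge n^7/\epsilon^2$. Any algorithm that uses the Laplace Privatizer and sends only product policies has expected regret $\Omega(n^{3/2}\sqrt K/\epsilon)$ on some game.

## 5 Hard instances for LDP

### 5.1 The construction

Partition $\mathcal B$ into groups $\mathcal B_a$, one for each $a\in\mathcal A$, of size at least $\lfloor B/A\rfloor$. For $\delta\in(0,1]$ and $b\in\mathcal B$, define

$$M^0_{ab'}=\mathbf 1(b'\in\mathcal B_a),\qquad M^b_{ab'}=M^0_{ab'}-\delta\,\mathbf 1(b'=b).$$

This is hide-and-seek, and $M^b$ makes one hiding place slightly better. Let $\varpi$ be the law of a uniform column from a uniform group, so that $\varpi(b)\le2/B$. The duality gap of $(x,y)$ in $M^0$ is

$$\mathrm{gap}_0(x,y)=\Big(\max_ay(\mathcal B_a)-\frac1A\Big)+\Big(\frac1A-\min_ax_a\Big),\tag{2}$$

and both terms are nonnegative.

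The Markov Game has a waiting state $s_1$, a set of $S-3$ game states, and two absorbing states, *good* and *bad*. Let $L=\lfloor H/3\rfloor$. A *context* is a step in $\{2,\dots,L+1\}$ together with a game state. There are $m=L(S-3)\ge HS/20$ contexts.

Regardless of the actions, the process waits and then enters a uniformly random context. Time-dependent transitions out of $s_1$ realize this. Each context carries a matrix $M$. There the pair $(a,b)$ leads to the good state with probability $1/2+M_{ab}/4$, and otherwise to the bad state. The reward is $1$ in the good state during the last $L$ steps, and $0$ elsewhere.

The duality gap of a policy is therefore $L/(4m)$ times the sum of its matrix gaps over the contexts.

### 5.2 Some discussions

The information in a private report about a column scales with the square of that column's probability. A bandit algorithm avoids this loss by sending deterministic policies (Richard, 2026). In our game, (2) shows that any probability above $1/A$ is paid for in regret. Staying near equilibrium gives the $\sqrt{ABK}$ term, and paying to explore gives the $K^{2/3}$ term. The argument uses the fact that users draw their own actions, as in the protocol of Qiao and Wang (2024).

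The same proof applies to a single matrix game, with $m=1$. There the non-private regret for $A=B=n$ is $\widetilde O(\sqrt{nK})$ (Zhang, 2026). The additional factor $\sqrt n$ is thus caused by privacy.

## 6 Proof overview

The lower bounds (Appendix A) combine (2) with a change of measure. The upper bound (Appendix B) has three steps.

**Step (1).** Under the rotation coupling, every payoff estimate has second moment $\widetilde O(\sigma^2AB\omega_i^2D_t)$. The penalty $u_{t,i}/Z_{t,i}$ keeps the weighted average of $D_t$ polylogarithmic. Hence Advance needs only $\widetilde O(\sigma^2AB/\alpha^2)$ queries.

**Step (2).** Split finds safe strategies with support $O(A)$. A column that stays rare in all of them needs extra slack, but we learn which columns these are only afterwards. Refine feeds the result of each Split into the next Advance, and the resulting ratios telescope.

**Step (3).** If Refine makes no progress, its witness leads to uncertain states at the next step. This cannot continue past step $H$, so every sweep improves some certificate.

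## 7 Conclusion

We determined the minimax regret of locally private self-play in $A,B,K$ and $\epsilon\le1$, up to logarithmic factors. Two gaps remain in the size of the game: $S$ versus $S^2$, and $H^2$ versus $2^{O(H)}$. It is also open whether independent policies can reach the minimax rate with a different privacy mechanism.

## A Proof of the lower bounds

Fix one context, and fix the matrices at all other contexts. Let $(x^k,y^k)$ be the marginals played at this context in episode $k$. They are functions of the *transcript*, which consists of the agent's seed and the reports.

When the context carries $M^b$, let $\mathbb P_b$ be the law of the transcript and let $\mathcal R_b$ be the expected sum of its matrix gaps. Define $\mathbb P_0$ and $\mathcal R_0$ in the same way for $M^0$.

**Lemma A.1.** If some law $\mathbb P$ satisfies $\mathbb E_{b\sim\varpi}\mathrm{KL}(\mathbb P\|\mathbb P_b)\le1/32$, then $\mathbb E_{b\sim\varpi}\mathcal R_b\ge\delta K/4$.

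*Proof.* Put $v=(1-\delta)/A$ and $e_a=x_a-v$, so that $\sum_ae_a=\delta$. Let $b\in\mathcal B_j$. For every $y$,

$$\max_a(M^by)_a=\max_ay(\mathcal B_a)-\delta y_b\ge(1-\delta)\max_ay(\mathcal B_a)\ge v.$$

The best response to $x$ has payoff at most $\min\{x_j-\delta,\ \min_ax_a\}$. Hence the gap is at least $\phi_j(x)$, defined as $\max\{\delta-e_j,\ -\min_ae_a\}$ clipped to $[0,2\delta]$.

If $\min_ae_a\le-\delta$, then every $\phi_j(x)\ge\delta$. Otherwise $\phi_j(x)\ge\delta-e_j$ for all $j$. Since $A\ge2$, the average of $\phi_j(x)$ over $j$ is at least $\delta/2$ in both cases.

The statistic $\sum_k\phi_j(x^k)$ lies in $[0,2\delta K]$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P$ and $\mathbb P_b$ is at most $1/8$. Therefore $\mathbb E_{b\sim\varpi}\mathcal R_b\ge\delta K/2-2\delta K/8$. ∎

**Proof of Theorem 4.1.** We use Theorem 1 of Duchi et al. (2018): if two input laws have total variation distance $d$, then the output laws of an $\epsilon$-LDP mechanism have KL divergence at most $4(e^\epsilon-1)^2d^2$. This is at most $16\epsilon^2d^2$.

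Given the past, the trajectory laws under $M^0$ and $M^b$ have distance at most $\delta y_b^k/(4m)$. By (2),

$$\sum_by_b^2\le\max_by_b\le1/A+\mathrm{gap}_0(x,y).$$

The chain rule for KL divergence gives

$$\mathbb E_{b\sim\varpi}\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\frac{2\epsilon^2\delta^2}{m^2B}\Big(\frac KA+\mathcal R_0\Big).$$

Choose

$$\delta=\frac1{12}\min\Big\{1,\ \Big(\frac{m^2B}{\epsilon^2K}\Big)^{1/3},\ \frac m\epsilon\sqrt{\frac{AB}K}\Big\}.$$

If $\mathcal R_0\le\delta K$, the divergence is at most $2/144+2/1728<1/32$, and Lemma A.1 applies. So in every case $\frac12\mathcal R_0+\frac12\mathbb E_{b\sim\varpi}\mathcal R_b\ge\delta K/8$.

Now draw the matrices of all contexts independently. Each is $M^0$ with probability $1/2$, and otherwise $M^b$ with $b\sim\varpi$. The last inequality holds at each context conditionally on the others. Summing over contexts, the expected regret under this prior is at least $L\delta K/32$. ∎

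**Proof of Theorem 4.4.** Use a single context, placed at step 1, with singleton groups. The good state pays $1$ at step 2. Redefine $\mathbb P_0,\mathcal R_0$ using the matrix $M^0-\delta/n$, whose gap is still (2).

Consider one episode with product policy $x\otimes y$. Relative to the law of pure Laplace noise, the report has density

$$F=\sum_{a,b'}x_ay_{b'}\big[P_{ab'}\ell^+_{ab'}m^++(1-P_{ab'})\ell^-_{ab'}m^-\big].$$

Here $P_{ab'}$ is the probability of the good state. The factors $\ell^\pm_{ab'}$ are the likelihood ratios of the step-1 coordinates with actions $(a,b')$ and good or bad outcome. The factors $m^\pm$ are the likelihood ratios of the step-2 report given that outcome.

All these factors lie in $[e^{-\epsilon/4},e^{\epsilon/4}]$ and have mean one under pure noise. Under that law, the pairs $(\ell^+_{ab'},\ell^-_{ab'})$ are independent of each other and of $(m^+,m^-)$. We have

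$$F_b-F_0=\sum_{a,b'}t_{ab'}(\ell^+_{ab'}m^+-\ell^-_{ab'}m^-),\qquad t_{ab'}=\frac\delta4x_ay_{b'}\Big(\frac1n-\mathbf 1(b'=b)\Big).$$

Given $m^\pm$, the brackets are independent, with common mean $O(\epsilon)$ and variance $O(\epsilon^2)$. Since $F_b\ge e^{-1}$ and $\mathrm{KL}\le\chi^2$, the divergence of one episode is at most

$$O(\epsilon^2)\Big[\sum t_{ab'}^2+\Big(\sum t_{ab'}\Big)^2\Big].$$

Its sum over $b$ is at most $O(\epsilon^2\delta^2)\big[\|x\|_2^2\|y\|_2^2+\|y\|_2^2-1/n\big]$.

Let $g=\mathrm{gap}_0(x,y)$. By (2), $\|y\|_2^2\le1/n+g$ and $\|x\|_2^2\le\min\{1,\ 1/n+ng\}$. So the last bracket is at most $1/n^2+3g$, and

$$\mathbb E_{b\sim\varpi}\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le O(\epsilon^2\delta^2/n)\,(K/n^2+3\mathcal R_0).$$

Take $\delta=c\,n^{3/2}/(\epsilon\sqrt K)$ with $c$ small. The assumption on $K$ gives $\delta\le1/n^2$. Either $\mathcal R_0\ge\delta K$, or the divergence is at most $1/32$ and Lemma A.1 applies. In both cases some game has regret at least $\delta K/16$. ∎

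## B Proof of the upper bounds

Below, "with high probability" refers to an intersection of events that each fail with conditional probability at most $2Be^{-\iota}$. The whole algorithm involves polynomially many such events in $HSABK\iota$, so all of them hold with probability $1-\beta$. Numerical inequalities use that $\iota$ exceeds a large constant.

We use the standard median-of-means guarantee. From $n\gtrsim\iota$ samples with a common conditional mean and conditional variance at most $v$, its squared error is $O(v\iota/n)$ with probability $1-e^{-\iota}$.

### B.1 Analysis of Advance

**Lemma B.1.** Advance makes $O(N\alpha/\kappa)$ queries and has the following properties.

(a) With high probability, all its queries and any returned distribution are $\alpha$-safe. Moreover, a returned tuple satisfies $\overline v'-\underline v'\le\alpha/4$ and $\tau_i'\ge w_i/(12z_i')$.

(b) With probability at least $1/2$, it succeeds or returns a distribution of width at least $\alpha/160$.

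*Proof.* The query bound follows from the stopping rule.

**Preliminary bounds.** Let $z^\star=(x^\star,y^\star)$ be an equilibrium of $Q^\star$. Since $\underline Q\le Q^\star\le\overline Q$, both $\langle z,\tau\rangle$ and $\langle z^\star,\tau\rangle$ are at most $\overline v-\underline v$. As $\gamma_i\le\tau_i\iota^{-2}$,

$$\langle z,\gamma\rangle\le\alpha\iota^{-2},\qquad\langle z^\star,\gamma\rangle\le\alpha\iota^{-2}.\tag{3}$$

In particular $\Psi_0=\langle z,\gamma\rangle\le\alpha\iota^{-2}$, so there is no failure at $t=0$.

Slacks are at most $3$, so $\kappa\le\gamma_i\le1$. Also $\gamma_iz_i\ge\kappa/B$, and hence $z_i\ge\kappa/B$. By Cauchy–Schwarz, $D_t\ge2/\Lambda_t\ge1/4$ at every update. Thus $\lambda_t\le\kappa^2/B$ and $\Lambda_t\le9$ throughout. It follows that

$$\frac{\lambda_t}{\gamma_i},\quad\frac{\lambda_tu_{t,i}}{Z_{t,i}},\quad\frac{\lambda_tw_i}{\gamma_iZ_{t,i}}\quad\text{are all at most }\kappa.$$

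Telescoping gives

$$\sum_{l<t}\frac{\lambda_lu_{l,i}}{Z_{l,i}}\le2\sum_{l<t}\log\frac{Z_{l+1,i}}{Z_{l,i}}\le2\log\frac9{z_i}\le2\iota.\tag{4}$$

**Moments of the estimates.** Let $g_{t,a}=(\overline Qq_t)_a$ and $g_{t,b}=-(p_t^\top\underline Q)_b$. Write $\mathbb E_t$ for expectation given the past. Then $\mathbb E_t\widehat g_i=\theta g_{t,i}$.

Since $Z_t\ge z$ and $\Lambda_t<8$, we have $1/x_{t,a}\le8A\omega_a$ and $1/y_{t,b}\le8B\omega_b$. Also $1/c_b\le A\omega_b$. By (1),

$$\mathbb E_t\widehat g_a^2\le\sigma^2\sum_b\frac{q_{t,b}^2}{y_{t,b}}\Big(\frac1{x_{t,a}y_{t,b}}+\frac1{x_{t,a}^2}\Big)=O(\sigma^2AB\,\omega_a^2D_t),$$

$$\mathbb E_t\widehat g_b^2\le|\mathcal Y|\sigma^2\sum_a\frac{p_{t,a}^2}{x_{t,a}}\Big(\frac1{c_b^2}+\frac1{x_{t,a}c_b}\Big)=O(\iota\sigma^2AB\,\omega_b^2D_t).$$

By the choice of $N$,

$$\mathbb E_t\widehat g_i^2\le ND_t\gamma_i^2=\gamma_i^2/\lambda_t.\tag{5}$$

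Clipping a variable to $[-1,1]$ changes its mean by at most its second moment. Since $|\theta-1|\le\gamma_i$, we obtain

$$\mathbb E_t\xi_{t,i}^2\le\lambda_t,\qquad|\mathbb E_t\xi_{t,i}-\lambda_tg_{t,i}/\gamma_i|\le2\lambda_t.$$

Using $e^\xi\le1+\xi+\xi^2$ on $[-1,1]$,

$$\mathbb E_te^{\pm\xi_{t,i}}\le1\pm\lambda_tg_{t,i}/\gamma_i+3\lambda_t.\tag{6}$$

**Part (a).** By (6), $\exp\sum_{l<t}(\lambda_lg_{l,i}/\gamma_i-\xi_{l,i}-3\lambda_l)$ is a supermartingale. By Ville's inequality, with high probability,

$$\sum_{l<t}(\lambda_lg_{l,i}/\gamma_i-\xi_{l,i})\le2\iota\qquad\text{for all }t,i.\tag{7}$$

For $i\in\mathcal I$, the bound $u_{t,i}\le1$ implies $G_{t,i}\le\Psi_t^{\mathcal I}+\iota\gamma_i$. Combining this with (4), (7) and the update rule,

$$\sum_{l<t}\lambda_l\Big(g_{l,i}+\frac{w_i}{Z_{l,i}}\Big)\le G_{t,i}+5\iota\gamma_i\le\Psi_t^{\mathcal I}+6\iota\gamma_i.\tag{8}$$

Since $6\iota\gamma_i\le\tau_i$, the slacks of the current tuple satisfy

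$$\Lambda_t\tau_{t,i}=\tau_i+\Psi_t^{\mathcal I}-\sum_{l<t}\lambda_lg_{l,i}\ge\frac{(\Lambda_t-1)w_i}{Z_{t,i}}\ge0.$$

Unless the run fails at time $t$, we also have $\overline v_t-\underline v_t\le2\alpha/\Lambda_t$. So $x_t$ and $y_t$ are $\alpha$-safe. This covers the queries, because the probes are safe. It also covers a returned distribution, whose marginals are $x_{t-1},y_{t-1}$. On success $\Lambda_t\in[8,9]$, which gives the claims about the tuple.

**Part (b).** Evaluating the objectives for $\Psi_{t+1}$ at the minimizers from time $t$ gives

$$\Psi_{t+1}-\Psi_t\le\sum_i\gamma_iu_{t,i}\big(e^{(G_{t+1,i}-G_{t,i})/\gamma_i}-1\big).$$

For $|\xi|\le1$ and $d_\pm\in[0,1]$, we have $e^{\xi+d_+-d_-}\le e^\xi+8d_+-d_-/8$. Apply this with $d_+=\lambda_tw_i/(\gamma_iZ_{t,i})$ and $d_-=\lambda_t(24+u_{t,i}/Z_{t,i})$. The constant $24$ cancels the term $3\lambda_t$ in (6). Since $\lambda_tD_t=1/N$,

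$$\mathbb E_t\Psi_{t+1}-\Psi_t\le\lambda_tp_t^\top(\overline Q-\underline Q)q_t+8\lambda_t\sum_i\frac{w_iu_{t,i}}{Z_{t,i}}-\frac\kappa{8N}.$$

Let $W_t$ and $U_t$ be the sums of the first and second terms on the right over times before $t$. Then

$$X_t=\Psi_t+\frac{\kappa t}{8N}-W_t-U_t+\frac\alpha{10}$$

is a supermartingale. Stop it when the run ends, when $W_t\ge\alpha/20$, or when (7) first fails. Up to and including this time, two bounds hold.

First, $W_t\le\alpha/20+\kappa$, and $U_t\le16\alpha/\iota$ by (4).

Second, the increments in (7) are at most $2$, so (8) holds with final term $7\iota\gamma_i$. Multiply it by $z_i^\star$ and sum over $i$. Since

$$\langle z^\star,g_l\rangle=x^{\star\top}\overline Qq_l-p_l^\top\underline Qy^\star\ge0,$$

inequality (3) gives $\Psi_t\ge-7\alpha/\iota$.

The stopped process is therefore nonnegative, and $X_0\le\alpha/8$. By Ville's inequality it stays below $\alpha/2$ with probability at least $3/4$. On that event $\Psi_t+\kappa t/(8N)<\alpha/2$, so neither failure condition holds up to and including the stopping time.

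Intersect this event with (7). With probability at least $1/2$, the run either succeeds or reaches $W_t\ge\alpha/20$ strictly before it fails. In the second case the returned distribution has width at least $\alpha/160$. ∎

### B.2 Analysis of Split

**Lemma B.2.** Let $\mathcal V\subseteq\mathbb R^k$ be a subspace of codimension at most $r$, where $r\ge1$ and $k\le B$. There is a random $\chi\in\mathcal V\cap[-1,1]^k$ such that, for any fixed $e\in\mathbb R^k$, with high probability $|\langle e,\chi\rangle|\le3\iota\|e\|_2$ and fewer than $2r$ coordinates of $\chi$ lie in $(-1,1)$.

*Proof.* Start from $\chi_0=0$ and freeze a coordinate when it reaches $\pm1$. Run standard Brownian motion in the subspace of $\mathcal V$ that vanishes on the frozen coordinates. Let $T$ be the first time that fewer than $2r$ coordinates are unfrozen. Output the position at time $\min\{T,2\iota+1\}$.

The martingale $\langle e,\chi_t\rangle$ has quadratic variation at most $3\iota\|e\|_2^2$. The Gaussian tail bound for continuous martingales gives the first claim.

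Let $\Phi_t=k-\|\chi_t\|_2^2$. Before $T$, with $n_t\ge2r$ unfrozen coordinates, the walk has dimension at least $n_t/2\ge\max\{1,\Phi_t/2\}$. The drift of $\Phi_t$ is minus this dimension. Hence $\mathbb E[\Phi_t\mathbf 1(T>t)]\le ke^{-t/2}$. Since $\Phi\ge0$ and its drift before $T$ is at most $-1$,

$$\mathbb P(T>t+1)\le\mathbb E[\Phi_t\mathbf 1(T>t)].$$

Taking $t=2\iota$ gives the second claim. ∎

**Lemma B.3.** Suppose the input of Split satisfies Lemma B.1(a) with $w_a=\eta/A$. With high probability, Split makes $O(\iota^{13}\sigma^2AB/\alpha^2)$ queries, all $\alpha$-safe. Its leaves are $(\alpha/2)$-safe, have support at most $13A$, and average to $y'$.

*Proof.* Each pair of children consists of distributions that average to their parent. The subspace $\mathcal V$ has at most $2A+1\le3A$ constraints, so $\chi$ has fewer than $6A$ fractional coordinates. Since $\sum_b\chi_b=0$, each child has support at most $k/2+6A$.

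A node at depth $j$ therefore has support at most $B2^{-j}+12A$. The leaves have support at most $13A$, and the supports at each level sum to at most $25B$. This gives the query bound.

For safety, put $\omega_a'=1+1/(Ax_a')$. At a node $y''$, let $e^a$ have coordinates $y''_b(\theta\overline Q_{ab}-\widehat Q_{ab})$ where $y''_b\le1/A$, and zero elsewhere. For these columns, (1) bounds the second moment of $y''_b\widetilde Y^+_{ab}$ by

$$\sigma^2\Big(\frac1{x'_a}+\frac1{A(x'_a)^2}\Big)\le\sigma^2A(\omega_a')^2.$$

The median-of-means guarantee gives $\|e^a\|_2=O(\iota^{-5/2}\eta\omega_a')$.

By the constraints defining $\mathcal V$, passing to a child changes $(\overline Qy'')_a$ by $\pm\langle e^a,\chi\rangle/\theta$. Conditionally on $\widehat Q$, Lemma B.2 bounds this change by $O(\iota^{-3/2}\eta\omega_a')$. Over at most $\iota$ levels, the total change is at most

$$\eta\omega_a'/12\le\eta+\tau_a'.$$

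Every node thus satisfies $\max_a(\overline Qy'')_a\le\overline v'+\eta\le v^\star+\alpha$. The strategy $x'$ is $\alpha$-safe because its tuple has nonnegative slacks. ∎

### B.3 Analysis of Refine

**Lemma B.4.** With high probability, Refine makes $O(\iota^{22}\sigma^2AB/\alpha^2)$ queries, all $\alpha$-safe. It returns either an $(\alpha/2)$-certificate or an $\alpha$-safe witness of width at least $\alpha/640$.

*Proof.* Each tree has at most $2B/A$ leaves, and its root has full support. By Lemma B.3,

$$\frac A{2B}\le f_b^j\le1,\qquad\sum_bf_b^j\le13A.$$

So $\sum_iw_i\le14\eta$, and every call to Advance is legal. The claims about queries follow from Lemmas B.1 and B.3.

By Lemma B.1(b), an attempt fails with width below $\alpha/160$ with conditional probability at most $1/2$. By Azuma's inequality, with high probability this happens in at most three quarters of $\lceil8\iota\rceil$ attempts. A witness therefore has width at least $\alpha/640$. It is safe by convexity.

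Now suppose all $J$ rounds succeed, with outputs $(x^j,y^j)$ and slacks $\tau^j$. In the rest of the proof, $x,y,\tau$ denote their averages and $c_b$ refers to the new probes. Lemma B.1(a) and Jensen's inequality give

$$\tau_a\ge\frac\eta{12Ax_a},\qquad\tau_b\ge\frac\eta{24By_b}.$$

The leaves of tree $j$ average to $y^j$, so $c_b\ge y_b^j/f_b^j$. By the AM–GM inequality,

$$\tau_b\ge\frac1J\sum_j\frac{\eta f_b^{j-1}}{12Ay_b^j}\ge\frac\eta{12Ac_b}\cdot\frac1J\sum_j\frac{f_b^{j-1}}{f_b^j}\ge\frac\eta{12Ac_b}\Big(\frac{f_b^0}{f_b^J}\Big)^{1/J}\ge\frac\eta{24Ac_b}.$$

Extending the interval adds $\alpha/8$ to every slack and leaves its length at most $\alpha/2$. Each slack is then at least $\eta\omega_i/48\ge(\alpha/2)\iota^{-4}\omega_i$. Finally, there are at most $2JB/A\le\iota B/A$ probes, and all are $(\alpha/2)$-safe. ∎

### B.4 Proof of Theorem 4.2

**Certificates remain valid.** The initial certificates are valid because $\tau_i\ge1/2$, $\omega_i\le3$, and every strategy is $2$-safe. Validity implies

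$$\underline V_h\le V_h^\star\le\overline V_h,\qquad\overline V_h(s)-\underline V_h(s)\le5\alpha_{h,s}.$$

When an $\alpha$-certificate is replaced, the new endpoint $\overline v'$ satisfies $\overline v'+\alpha\le v^\star+3\alpha/2\le\overline v+2\alpha$. So $\overline V$ can only decrease, and likewise $\underline V$ can only increase. At the previous step, slacks then increase and safe strategies stay safe. All stored certificates therefore remain valid.

**Assumption 3.1 holds.** The statistic in step 1 of a sweep has mean $d_h(s)$ and variance $O(H^2SAB/\epsilon^2)$. With high probability, $|\widehat d(s)-d_h(s)|\le\zeta\iota^{-6}$. At a state where Refine is called, $\theta=d_h(s)/\widehat d(s)$ therefore satisfies $|\theta-1|\le\alpha_{h,s}\iota^{-6}$.

The answers have the required means. At most one indicator at step $h$ is nonzero, and the noises are independent with variance $8H^2/\epsilon^2$. So the second-moment condition holds with constant $(1+8SH^2/\epsilon^2)/\widehat d(s)^2\le\sigma^2$. Also $\sigma\ge1$, since $\widehat d(s)\le2$.

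Step 1 can finish within $K$ episodes only if $\zeta\ge1/K$. Hence Refine is called only with $\alpha_{h,s}\ge1/(2K)$.

**Every episode has a small gap.** By Lemma B.4, the distribution played at each $(h,s)$ is $\alpha_{h,s}$-safe. Backward induction gives $V_h^{\dagger,\nu^k}\le\overline V_h$ and $V_h^{\mu^k,\dagger}\ge\underline V_h$. In the original reward scale, an episode costs at most $5H\alpha_{1,s_1}$.

**Every completed sweep improves a certificate.** Suppose a sweep passes all $H$ steps without doing so. Let $\Omega_h=\sum_sd_h(s)\alpha_{h,s}$ under its final policy, and let $\Omega_{H+1}=0$. A state where Refine was not called contributes at most $2\zeta$ to $\Omega_h$. Every other state plays a witness. Thus

$$\Omega_h\le2S\zeta+640\sum_{s'}d_{h+1}(s')(\overline V_{h+1}-\underline V_{h+1})(s')\le2S\zeta+3200\,\Omega_{h+1}.$$

It follows that $\alpha_{1,s_1}=\Omega_1<3200^HS\zeta$, contradicting the choice of $\zeta$.

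Each accuracy is halved at most $\iota$ times. So there are at most $HS\iota+1$ sweeps.

**Summing the regret.** Let sweep $j$ start with $\alpha_{1,s_1}=\alpha_j$ and last $K_j$ episodes. In every call, $\sigma^2/\alpha_{h,s}^2\le9H^2S/(\epsilon\zeta)^2$. Lemma B.4 then gives

$$K_j\le\Gamma^2/\alpha_j^2,\qquad\Gamma^2=2^{O(H)}\iota^{22}S^3AB/\epsilon^2.$$

By Cauchy–Schwarz,

$$\mathrm{Regret}(K)\le5H\sum_j\alpha_jK_j\le5H\Gamma\sum_j\sqrt{K_j}\le5H\Gamma\sqrt{(HS\iota+1)K}.$$

This proves the first claim.

**The explore-then-commit variant.** During exploration the queries need not be safe. We make three changes.

1. Remove the probes, Split and the term $1/(Ac_b)$ from $\omega_b$. Take $J=1$, so that $w_b=\eta/B$.
2. In Advance, draw $a$ uniformly and $b\sim q_t$, query the point mass at $(a,b)$, and set $\widehat g_{a'}=A\mathbf 1(a'=a)\overline Y_{ab}$. Estimate the columns symmetrically using $-\underline Y$. The second moments are at most $B\sigma^2$. So (5) and $\lambda_t\le\kappa^2/B$ hold with $N=\iota^2\sigma^2B/\kappa^2$.
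3. To estimate $d_h(s)$, play one fixed action pair at step $h$ and sum the reports only over $s'$. This takes a factor $AB$ fewer episodes.

Apart from the safety of queries, the proofs above apply with $\Gamma^2/A$ in place of $\Gamma^2$. After $K_0$ episodes, therefore,

$$\alpha_{1,s_1}^2\le\frac{(HS\iota+1)\Gamma^2}{AK_0}.$$

From then on, play the strategies in the stored certificates. The total regret is at most $HK_0+5HK\alpha_{1,s_1}$. Choosing

$$K_0=\min\Big\{K,\ \big\lceil\big((HS\iota+1)\Gamma^2/A\big)^{1/3}K^{2/3}\big\rceil\Big\}$$

proves the second claim. ∎
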